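# Exact Minimaxity of Bayesian Prediction in the Singular Cone Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The cone model of Amari, Park, and Ozeki is a Gaussian model of dimension $d+1$ with a shape parameter $c$ and an unidentifiable apex. Those authors evaluated the Bayesian generalization error asymptotically when the true parameter is the apex, and found it to be very small under the uniform prior. This leaves open what the prior costs at other parameters.

The present paper evaluates the error for every true parameter and every sample size $n$, with a remainder that is uniform in $d$ and $c$. We then locate a sharp transition at $c=\gamma_nd+O(1)$, where $\gamma_n$ is explicit. For $d\ge2$ and $c$ below the transition, the uniform prior is exactly minimax, and its error is everywhere smaller than the regular value $\frac{d+1}{2}\log(1+\frac1n)$. Above the transition, and for every $c$ when $d=1$, no predictive distribution stays within the regular value. The Jeffreys prior and the maximum likelihood estimator exceed this value already when $c$ is a large multiple of $\sqrt d$.

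*Keywords:* Singular structure; Cone model; Bayesian predictive distribution; Minimax risk

## 1. INTRODUCTION

In neural networks and mixture models, some parameters lose their meaning when a component vanishes. The set of distributions is typically conic near such a point. A statistician does not know whether the truth is at the singularity, near it, or far from it, so a method of prediction should be evaluated over the whole cone.

Amari, Park, and Ozeki (2001) studied a circular cone for which explicit calculation is possible; see also Amari, Park, and Ozeki (2002; 2006). Their Theorem 2 gives a generalization error of about $1/(2n)$ at the apex under the uniform prior, far below the value $(d+1)/(2n)$ of a regular model. They attributed this to the weight that the prior gives to the singularity, and advised caution in its use. Watanabe (2001) determined the leading coefficient of the Bayesian error for general analytic models with a fixed true distribution.

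The closest work on parameters off the singularity is Watanabe and Amari (2003). They let the truth approach the singularity as $n\to\infty$. In an example whose regression functions fill a linear space, they found the limiting error to be below the regular value when the dimension is at least four. For a linear space of Gaussian means, finite-sample minimaxity is also well understood (Komaki, 2001; Liang and Barron, 2004; George, Liang, and Xu, 2006).

For restricted means, Marchand and Strawderman (2012) give exact minimax values for sets such as solid convex cones, and Prasadan and Neykov (2024) give rates up to constant factors for star-shaped sets. For smooth curved models there are second-order asymptotic theories (Komaki, 2006; Butler and Levit, 2007). The cone model is a curved, nonconvex surface with a singular point, and these results do not give its exact minimax error.

The generalization error under the uniform prior turns out to be governed by two effects. Shrinkage towards the axis of the cone lowers it, and confusion between the two sheets of the cone raises it. We compute both, for all true parameters and all $n$ (Theorem 1). We then show that the same balance limits every other method (Theorem 2). Thus, outside a window of bounded width in $c$, the uniform prior attains the regular minimax value whenever any method does. In all cases it is minimax up to a relative error $O(d^{-2})$.

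In section 2, we recall the relation between prediction and point estimation. Section 3 describes the model and the auxiliary problem with known radius. Section 4 evaluates the generalization error. Section 5 treats minimaxity and makes the comparison with the Jeffreys prior and the maximum likelihood estimator. Section 6 contains conclusions and remaining questions.

## 2. GENERALIZATION ERROR AT FINITE SAMPLE SIZE

Let the data $D$ consist of $n\ge1$ independent observations from $p_\mu=N(\mu,I)$. The generalization error of a predictive distribution $\hat p$, with the entropy term omitted, is

$$E_{gen}(\mu)=E_D\,K[p_\mu:\hat p],$$

where $K$ is the Kullback–Leibler divergence. Put

$$b_n=\tfrac12\log(1+1/n).$$

When $\mu$ ranges over a linear space of dimension $d+1$, the minimax error is $(d+1)b_n$ (Liang and Barron, 2004). We call this the *regular value*.

For a prior $\Pi$, put

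$$Z_\tau(T)=\int e^{\mu'\cdot T-\tau|\mu'|^2/2}\,\Pi(d\mu'),$$

which is finite for all priors used below. Let $T_\tau\sim N(\tau\mu,\tau I)$. The Bayesian predictive distribution satisfies

$$E_{gen}(\mu)=\tfrac12|\mu|^2+E\log Z_n(T_n)-E\log Z_{n+1}(T_{n+1})\tag{2.1}$$

and

$$E_{gen}(\mu)=\frac12\int_n^{n+1}E|\delta_\tau-\mu|^2\,d\tau,\tag{2.2}$$

where $\delta_\tau=\nabla\log Z_\tau(T_\tau)$ is the posterior mean. These identities are due to George, Liang, and Xu (2006) and Brown, George, and Xu (2008). The first is Bayes' formula. The second follows because $\partial_\tau Z_\tau=-\frac12\Delta Z_\tau$ gives $\frac{d}{d\tau}E\log Z_\tau(T_\tau)=E[\mu\cdot\delta_\tau-\frac12|\delta_\tau|^2]$.

In view of (2.2), we define the average

$$\bar f(r)=\frac1{2b_n}\int_1^{1+1/n}f(\sqrt\tau\,r)\,\frac{d\tau}{\tau}.\tag{2.3}$$

It preserves constants and maps $r^{-2}$ to $\nu_nr^{-2}$, where

$$\nu_n=\{2(n+1)b_n\}^{-1}\in[\tfrac12,1].$$

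Throughout, $C$ denotes a positive absolute constant that may change from line to line. Constants in $O(\cdot)$ are also absolute unless stated otherwise. We write $z$ for a standard Gaussian vector and $g$ for a standard Gaussian scalar.

## 3. THE CONE MODEL

### 3.1. Model and Priors

Let $d\ge1$, $c>0$, $\alpha=(1+c^2)^{-1/2}$ and $\beta=c\alpha$. The cone model is

$$M=\{\mu=\xi(\alpha,\beta\omega):\ \xi\in\mathbb R,\ \omega\in S^d\}\subset\mathbb R^{d+2}.$$

We write its points as $ua$, with $u\ge0$ and $a=(\pm\alpha,\beta\omega)$. Let $\pi$ be the law of $a$ when the sign and $\omega$ are independent and uniform. The prior $u^{k-1}du\,\pi(da)$ is the uniform prior $d\xi\,d\omega$ when $k=1$, and the Jeffreys prior when $k=d+1$.

For these priors $Z_\tau(T)=\tau^{-k/2}Z_1(T/\sqrt\tau)$. With $\Phi(r)=E\log Z_1(ra+z)$, equation (2.1) becomes

$$E_{gen}(\mu)=kb_n+\tfrac12|\mu|^2+\Phi(\sqrt n|\mu|)-\Phi(\sqrt{n+1}|\mu|).\tag{3.1}$$

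In particular, $E_{gen}(0)=kb_n$. The leading coefficient $k/2$ also follows from Watanabe (2001). Note that the correction $6c^4/d$ in equation (5.7) of Amari, Park, and Ozeki (2001) does not occur.

For the uniform prior, $Z_1(X)$ is proportional to $\int e^{(a\cdot X)^2/2}\pi(da)$. Hence $\delta(X)=\nabla\log Z_1(X)$ is a weighted average of the vectors $aa^TX$, and $|\delta(X)|\le|X|$. Put $R(r)=E|\delta(ra+z)-ra|^2$. Then (2.2) gives

$$E_{gen}(\mu)=b_n\bar R(r),\qquad r=\sqrt n|\mu|.\tag{3.2}$$

We always write $s=\alpha r$ and $t=\beta r=cs$.

### 3.2. Estimation on a Sphere

For $j\ge0$ and $\omega$ uniform on $S^j$, put

$$\psi_j(\kappa)=Ee^{\kappa\omega_1},\qquad A_j=\psi_j'/\psi_j,\qquad B_j=A_j+\kappa A_j'.$$

Suppose that $y=t\omega+z\in\mathbb R^{j+1}$ is observed with $t$ known, and let $\rho=|y|$. The posterior mean of $t\omega$ is $tA_j(t\rho)y/\rho$. Its mean squared error is

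$$m_j(t)=t^2E[1-A_j(t\rho)^2]\le\min(t^2,j+1).$$

Since $A_0=\tanh$, we have

$$m_0(s)=s^2e^{-s^2/2}\,E\operatorname{sech}(sg)<1.\tag{3.3}$$

We need some classical properties of the Bessel function ratio $A_j$.

**Lemma 1.** For $j\ge0$ and $\kappa>0$,

$$0\le A_j\le B_j\le2\min\Big(1,\frac{\kappa}{j+1}\Big),\qquad \kappa(1-A_j)+\kappa^2A_j'\le C(j+1).$$

Consequently $|B_j-1|\le\min\{1,C(j+1)/\kappa\}$.

*Proof.* Under the law tilted by $e^{\kappa\omega_1}$, the mean and variance of $\omega_1$ are $A_j$ and $A_j'$. Thus $A_j'\ge0$ and $0\le A_j\le1$. The product formula $\psi_j=\prod_i(1+\kappa^2/\lambda_i^2)$, with real $\lambda_i$ (Watson, 1944), shows that $A_j/\kappa$ decreases from the value $1/(j+1)$. Hence $\kappa A_j'\le A_j$, and the first assertion follows.

For $j\ge2$, the tilted density of $\kappa(1-\omega_1)$ is proportional to

$$e^{-v}v^{j/2-1}(2-v/\kappa)^{j/2-1},\qquad 0<v<2\kappa.$$

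This family has a monotone likelihood ratio in $\kappa$. Its mean $\kappa(1-A_j)$ therefore increases to $j/2$. Differentiating gives $\kappa^2A_j'\le\kappa(1-A_j)\le j/2$.

The case $j=0$ is explicit. For $j=1$, the standard expansion $A_1=1-\frac1{2\kappa}-\frac1{8\kappa^2}+O(\kappa^{-3})$ and the equation $A_1'=1-A_1^2-A_1/\kappa$ give

$$1-A_1^2=\frac1\kappa+O(\kappa^{-3}),\qquad A_1'=\frac1{2\kappa^2}+O(\kappa^{-3}),\qquad B_1=1+O(\kappa^{-2})\tag{3.4}$$

as $\kappa\to\infty$, which suffices. ∎

**Lemma 2.** Put $f_j(t)=EA_j(t\rho)$. Then $f_0(t)=P(|g|<t)$. For $d\ge2$ we have $f_d(t)\ge1-d/(2t^2)$, and

$$0\le m_d(t)-\frac{d\,t^2}{d+t^2}\le\frac{3d}{d+t^2},\qquad m_d(t)\le d-\min(1,t^{-2}).\tag{3.5}$$

*Proof.* We have $f_j=E[\omega\cdot y/\rho]$. Insert $\rho^{-1}=\sqrt{2/\pi}\int_0^\infty e^{-\lambda^2\rho^2/2}d\lambda$, integrate over $y$, and change variable to $t\lambda/\sqrt{1+\lambda^2}$. This gives

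$$f_j(t)=E\big[(1-g^2/t^2)^{j/2};\ |g|<t\big].$$

The assertions on $f_0$ and $f_d$ follow, the latter by Bernoulli's inequality.

The estimator $tf_d(t)y/\rho$ has error $t^2(1-f_d^2)$, which is therefore an upper bound for $m_d$. For $t\ge1$, Jensen's inequality gives $f_d\ge(1-t^{-2})^{d/2}$, so that

$$m_d\le\sum_{i=0}^{d-1}(1-t^{-2})^i\le d-t^{-2}.$$

For $t\le1$, we have $m_d\le1\le d-1$.

Next, $(1-v)e^v\ge1-v^2$ on $[0,1]$. Hence $(1-v)_+^{d/2}\ge e^{-dv/2}(1-dv^2/2)$ for all $v\ge0$. Taking $v=g^2/t^2$ yields

$$f_d\ge\frac{t}{\sqrt{d+t^2}}\Big\{1-\frac{3d}{2(d+t^2)^2}\Big\}.$$

Substitution in $t^2(1-f_d^2)$ proves the first upper bound in (3.5).

For the lower bound, fix $\omega$. By symmetry, the Bayes estimator $h(y)$ has expectation $\lambda t\omega$ for some $\lambda>0$ independent of $\omega$. Since $h$ is a posterior mean, $E|h|^2=\lambda t^2$ and $m_d=(1-\lambda)t^2$. Its total variance is thus $\lambda m_d$. Differentiating its expectation along a unit tangent vector $e$ of the sphere gives $E[(h\cdot e)(z\cdot e)]=\lambda$, so $\operatorname{Var}(h\cdot e)\ge\lambda^2$. Summing over $d$ orthogonal tangent directions gives $m_d\ge d\lambda=d(1-m_d/t^2)$, as required. ∎

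### 3.3. Decomposition of the Error

Write $X=(x,y)\in\mathbb R\times\mathbb R^{d+1}$ and $\rho=|y|$. Let $P_u$ and $E_u$ refer to $X=ua+z$ with $a\sim\pi$. Functions of $(|x|,\rho)$ have the same law when $a$ is fixed. The density of $P_u$ relative to $N(0,I)$ is $e^{\ell(u)}$, where

$$\ell(u)=F(u)-u^2/2,\qquad F(u)=\log\psi_0(\alpha u|x|)+\log\psi_d(\beta u\rho).$$

Primes denote derivatives in $u$. The posterior mean when $u$ is known is $G(u)=\nabla_XF(u)$. It satisfies $|G(u)|\le u$ and

$$G'(u)=\big(\alpha B_0(\alpha u|x|)\operatorname{sgn}x,\ \ \beta B_d(\beta u\rho)\,y/\rho\big).\tag{3.6}$$

Under the uniform prior, $u$ has posterior density $q(u)\propto e^{\ell(u)}$ on $[0,\infty)$, and $\delta=\int G(u)q(u)\,du$. Orthogonality of conditional expectation gives

$$R(r)=m_0(s)+m_d(t)+E_r|\delta-G(r)|^2.\tag{3.7}$$

Put $\hat a=(\alpha\operatorname{sgn}x,\ \beta y/\rho)$ and $Y=\hat a\cdot X=\max_a a\cdot X$. Lemma 1 gives

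$$0\le Y-F'(u)\le\min(Y,Cd/u),\qquad 0\le F''(u)\le Cd/u^2.\tag{3.8}$$

The score is $\ell'(u)=E_u[a\cdot z\mid X]$. It has mean zero and fourth moment at most $3$. The Fisher information is

$$I(u)=E_u\ell'(u)^2=1-E_uF''(u).\tag{3.9}$$

## 4. GENERALIZATION ERROR OF BAYESIAN PREDICTIVE DISTRIBUTION

The last term in (3.7) is the cost of not knowing the radius. We evaluate it first far from the apex and then near it.

**Lemma 3.** There is an absolute constant $K_0$ such that, for $r^2\ge K_0d$,

$$E_r|\delta-G(r)|^2=1+O(d/r^2).$$

*Proof.* Put $\eta=d/r^2$, $J=[r/2,3r/2]$, $W=\ell'(r)$ and $\Omega=\{|z|\le r/10\}$. For large $K_0$, Gaussian concentration gives $P(\Omega^c)\le e^{-r^2/800}$. Since $|\delta-G(r)|\le2r+|z|$, the event $\Omega^c$ contributes $O(\eta)$ to both $E_r|\delta-G(r)|^2$ and $E_rW^2$.

On $\Omega$ we have $|Y-r|\le r/10$. By (3.8), $F(u)\le uY$ for all $u$. For $u\le2r$ and large $K_0$, it also gives

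$$uY-F(u)\le Cd\{1+\log(r^2/d)\}\le r^2/50.$$

Bounding the normalizing constant of $q$ below by the integral over $[Y,Y+1]$, we obtain

$$q(u)\le Ce^{r^2/50-(u-Y)^2/2}\le Ce^{-r^2/50-(u-Y)^2/4}\qquad(|u-r|\ge r/2).\tag{4.1}$$

Let $\langle\cdot\rangle$ denote expectation under $q$ conditioned on $J$. By (4.1), $\delta=\langle G\rangle+O(\eta)$. Integration by parts, with boundary terms controlled by (4.1), gives

$$\langle\ell'\rangle=O(\eta),\qquad\langle(u-r)\ell'\rangle=-1+O(\eta).$$

On $J$, (3.8) gives $\ell'(u)=W-(1-\theta(u))(u-r)$ with $0\le\theta\le C\eta\le\frac12$. The second identity, and then the first, now yield

$$\langle(u-r)^2\rangle\le C(1+W^2),\qquad|\langle u-r\rangle-W|\le C\eta(1+|W|).\tag{4.2}$$

By (3.6) and Lemma 1, both $|G'-\hat a|^2$ and $|(G'-\hat a)\cdot\hat a|$ are bounded on $J$ by

$$\zeta=\alpha^2\min\Big(1,\frac C{s|x|}\Big)+\beta^2\min\Big(1,\frac{Cd}{t\rho}\Big).$$

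We have $P(|x|<s/2)\le e^{-s^2/8}$ and $P(\rho<t/2)\le e^{-t^2/8}$. Therefore

$$(E_r\zeta^2)^{1/2}\le C(\alpha^2/s^2+\beta^2d/t^2)\le C\eta.$$

Integrating $G'$ gives $\langle G\rangle-G(r)=\langle u-r\rangle\hat a+e$, where

$$|e|\le\sqrt\zeta\,\langle|u-r|\rangle,\qquad|e\cdot\hat a|\le\zeta\,\langle|u-r|\rangle.$$

Together with (4.2), this shows that on $\Omega$

$$\big||\delta-G(r)|^2-W^2\big|\le C(\eta+\zeta)(1+W^2).$$

The right side has expectation $O(\eta)$. Finally, $E_rW^2=1+O(\eta)$ by (3.8) and (3.9). ∎

Near the apex, the posterior of $u$ can be very wide. We use the posterior concentration method of Ibragimov and Has'minskii (1981), in a coordinate adapted to the Fisher information.

**Lemma 4.** For $r^2\le K_0d$, we have $E_r|\delta-G(r)|^2\le C$.

*Proof.* Put $p=d+1$ and $H(u)=\alpha u+\sqrt{p+\beta^2u^2}$. Its derivative is positive, increasing and concave. By (3.6) and Lemma 1,

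$$|G'(u)|\le2\alpha+2\beta\min(1,\beta u\rho/p)\le C(1+\rho/\sqrt p)H'(u).\tag{4.3}$$

The Gaussian Poincaré inequality gives

$$I(u)=\operatorname{Var}_uF'(u)\le E_u|G'(u)|^2\le CH'(u)^2.$$

In the last step, use $|G'|\le2(\alpha+\beta)$ if $\beta^2u^2\ge p$, and $E_u\rho^2\le2p$ otherwise. The $L^2$ norm of the derivative of the square root of the density is $\sqrt{I(u)}/2$. Thus the likelihood ratio $\Lambda(u)=e^{\ell(u)-\ell(r)}$ satisfies

$$E_r(\sqrt{\Lambda(u)}-1)^2\le C|H(u)-H(r)|^2.\tag{4.4}$$

The statistic $S=|x|+\rho$ is $\sqrt2$-Lipschitz, and $|E_uS-H(u)|\le1$. Hence

$$P_u(|S-H(u)|\ge v)\le Ce^{-v^2/8}.\tag{4.5}$$

Let $N_v=\{u\ge0:|H(u)-H(r)|\le v\}$. For $u<r$, concavity and positivity of $H'$ give

$$H\big(r+\tfrac14(r-u)\big)-H(r)\le\tfrac12(r-u)H'(r)\le H(r)-H(u).$$

So the part of $N_v$ to the left of $r$ is at most four times as long as the part to the right. The length of the right part is concave in $v$, because $H$ is convex. Therefore

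$$|N_v|\le5(v/\varepsilon)|N_\varepsilon|\qquad(v\ge\varepsilon>0).\tag{4.6}$$

Fix an integer $i\ge1$ and put $\varepsilon=e^{-i^2/64}$. By (4.4) and Markov's inequality, the average of $(\sqrt\Lambda-1)^2$ over $N_\varepsilon$ is at most $1/4$, except with probability $C\varepsilon^2$. When it is, $\int_{N_\varepsilon}\Lambda\,du\ge|N_\varepsilon|/4$.

By (4.5), the event $\Omega_i=\{|S-H(r)|\le i/2\}$ fails with probability at most $C\varepsilon^2$. For $u\notin N_i$, (4.5) also gives $E_r[\Lambda(u);\Omega_i]=P_u(\Omega_i)\le C\varepsilon^2$. Using (4.6), we conclude that

$$E_r\int_{N_{i+1}\setminus N_i}q\,du\le C\varepsilon^2\Big(1+\frac{|N_{i+1}|}{|N_\varepsilon|}\Big)\le C(i+1)e^{-i^2/64}.$$

Summation over $i$ gives $E_r\int|H(u)-H(r)|^4q\,du\le C$. By (4.3),

$$|\delta-G(r)|^2\le C(1+\rho^2/p)\int|H(u)-H(r)|^2q\,du.$$

Since $E_r\rho^4\le Cp^2$ for $r^2\le K_0d$, the Cauchy–Schwarz inequality completes the proof. ∎

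Substituting the two lemmas in (3.7), we have for all $r\ge0$

$$R(r)=1+m_0(s)+m_d(t)+O\Big(\frac d{d+r^2}\Big).\tag{4.7}$$

Equations (3.1) and (3.2) now give the following theorem.

**Theorem 1.** Let $d\ge1$, $c>0$, $n\ge1$ and $\mu\in M$. Under the uniform prior,

$$E_{gen}(\mu)=b_n\Big\{1+\bar m_0(s)+\bar m_d(t)+O\Big(\frac d{d+n|\mu|^2}\Big)\Big\},$$

where $s=\alpha\sqrt n|\mu|$, $t=\beta\sqrt n|\mu|$, and the implied constant is absolute. At the apex, $E_{gen}(0)=b_n$ exactly.

Averaging (3.5) gives a more explicit form.

**Corollary 1.** For $d\ge2$,

$$E_{gen}(\mu)=\frac d2\log\Big(1+\frac{t^2}{n(d+t^2)}\Big)+b_n\Big\{1+\bar m_0(s)+O\Big(\frac d{d+t^2}\Big)\Big\}.$$

The $d$ angular parameters cost less than their number, by about $d^2/(d+t^2)$. The choice of sheet costs $m_0(s)$, although it is not a continuous parameter. The sheets are confused when $s$ is of order one, that is, when $t$ is of order $c$. The two effects therefore balance when $c$ is of order $d$.

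## 5. MINIMAX GENERALIZATION ERROR

We measure worst-case errors in units of $b_n$. Let

$$V^*=b_n^{-1}\inf_{\hat p}\sup_{\mu\in M}E_{gen}(\mu),$$

where the infimum is over all predictive distributions. Let $V^U\ge V^*$ be the corresponding supremum for the uniform prior. Using the explicit function (3.3), define

$$\gamma_n=\Big\{\frac1{\nu_n}\max_{s>0}s^2\bar m_0(s)\Big\}^{-1/2},\qquad \Delta_n(\theta)=\sup_{s>0}\Big\{\bar m_0(s)-\frac{\nu_n\theta^2}{s^2}\Big\}.\tag{5.1}$$

Then $0\le\Delta_n<1$, and $\Delta_n(d/c)=0$ exactly when $c\le\gamma_nd$. As $n\to\infty$, $\gamma_n$ tends to $(\max_s s^2m_0(s))^{-1/2}$, which is numerically about $0.94$.

We have $\bar m_0(s)\le2s^2e^{-s^2/2}$ and $\bar m_0(1)\ge\min_{[1,\sqrt2]}m_0>0$. Hence $\gamma_n$, and all maximizers of $\bar m_0$ and of $s^2\bar m_0$, lie in a compact subset of $(0,\infty)$ that does not depend on $n$.

The lower bound is a van Trees argument (see Gill and Levit, 1995), applied to the data-dependent target $G(r)$. Put

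$$L(r)=m_0(s)+m_d(t)+2E_r[G'(r)\cdot\hat a]-I(r).$$

**Lemma 5.** If $v$ is smooth with compact support in $(0,\infty)$ and $\int v^2dr=1$, then

$$V^*\ge\int\bar L\,v^2\,dr-4\nu_n\int v'^2\,dr.$$

*Proof.* Give $r$ the density $v^2$, let $a\sim\pi$, and observe $X=ra+z$. As in (3.7), the posterior mean $h(X)$ has Bayes risk

$$E[m_0(s)+m_d(t)]+E|G(r)-h|^2.$$

Let $\sigma=\ell'(r)+2v'(r)/v(r)$ be the score of the joint density of $(r,X)$, and put $w=(G(r)-h)\cdot\hat a$. Integration by parts in $r$ gives $E[w\sigma]=-E[G'(r)\cdot\hat a]$. Also $E\sigma^2=\int Iv^2+4\int v'^2$. Since

$$E|G(r)-h|^2\ge Ew^2\ge-2E[w\sigma]-E\sigma^2,$$

the Bayes risk is at least $\int Lv^2-4\int v'^2$.

When the radius is multiplied by $\sqrt\tau$, this bound becomes $\int L(\sqrt\tau r)v^2-4\tau^{-1}\int v'^2$. Now use the prior $\mu=ra/\sqrt n$ in (2.2). Its Bayesian predictive distribution minimizes the average generalization error, so averaging over $\tau$ proves the lemma. ∎

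**Theorem 2.** There are absolute constants $c_0,C_0>0$ such that the following hold for every $n\ge1$.

(i) If $d\ge2$ and $0<c\le\max(c_0,\ \gamma_nd-C_0)$, then the uniform prior satisfies

$$E_{gen}(\mu)<\frac{d+1}2\log\Big(1+\frac1n\Big)\qquad\text{for every }\mu\in M.$$

It is exactly minimax, and $V^U=V^*=d+1$.

(ii) If $c\ge\gamma_nd+C_0$, or if $d=1$ and $c>0$, then $V^*>d+1$.

(iii) For all $d\ge1$ and $c>0$,

$$d+1+\Delta_n(d/c)-\frac{C_0}d\ \le\ V^*\ \le\ V^U\ \le\ d+1+\Delta_n(d/c)+\frac{C_0}d.$$

*Proof. Step 1: upper bound for large $d$.* By (4.7), (3.5) and $t\le r$,

$$R(r)-(d+1)\le m_0(s)-\frac{d^2-Cd}{d+t^2}.$$

Let $d\ge d_0$, a large absolute constant. The right side is negative for $t^2\le d^2/4$. Since $\tau\le2$ in (2.3), we get $\bar R(r)<d+1$ for $t^2\le d^2/8$.

For $t^2\ge d^2/8$ we have $d+t^2\le(1+8/d)t^2$. Averaging gives, with an absolute constant $C_1$,

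$$\bar R(r)-(d+1)\le\bar m_0(s)-\nu_n\Big(1-\frac{C_1}d\Big)\frac{d^2}{c^2s^2}.\tag{5.2}$$

This is at most $\Delta_n(d/c)+8C_1/d$, which proves the upper bound in (iii) for $d\ge d_0$.

By (5.1), the right side of (5.2) is negative when $c^2<\gamma_n^2(d^2-C_1d)$. This holds for $0<c\le\gamma_nd-C_0$ if $C_0$ is large. We also take $C_0\ge d_0\sup_n\gamma_n$, so that this range is empty for $d<d_0$.

*Step 2: upper bound for small $c$.* Step 1 covers all $c\le1$ except for finitely many $d$, uniformly in $n$. For the remaining $d\ge2$ and for $c\le1$, equations (4.7), (3.3) and (3.5) give

$$R(r)-(d+1)\le C/r^2-\min\{1,(\beta r)^{-2}\}.$$

This is negative for $r\ge r_0$ and small $c$, where $r_0$ is an absolute constant.

For $r\le r_0$, note that $aa^T$ differs from the projection on the first axis by $\beta$ in operator norm. Hence $|\delta-(x,0)|\le\beta|X|$, and

$$\sqrt{R(r)}\le\sqrt{1+\beta^2r_0^2}+\beta\sqrt{r_0^2+d+2}<\sqrt3$$

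for small $c$. Thus $R<d+1$ everywhere when $c\le c_0$. This completes the proof of the strict inequality in (i).

*Step 3: lower bound for $d\ge2$.* By (3.6) and Lemmas 1 and 2,

$$E_r[G'(r)\cdot\hat a]\ge\alpha^2f_0(s)+\beta^2f_d(t)\ge1-\frac{d+2}{2r^2}.$$

Using $I\le1$ and (3.5), we obtain

$$L(r)\ge d+1+m_0(s)-\frac{d^2+d+2}{t^2}.\tag{5.3}$$

Apply Lemma 5 to $\lambda^{-1/2}v(r/\lambda)$ and let $\lambda\to\infty$. This gives $V^*\ge d+1$ for every $c$. It completes (i), and gives the lower bound in (iii) when $c\le\gamma_nd$.

Now let $c\ge\gamma_nd$, and put $P(s)=\bar m_0(s)-\nu_nd^2/(c^2s^2)$. Let $s_1$ maximize $\bar m_0$ and let $s_2$ maximize $s^2\bar m_0$. Then

$$\Delta_n(d/c)\ge P(s_2)=\frac{\nu_n}{s_2^2}\Big(\frac1{\gamma_n^2}-\frac{d^2}{c^2}\Big)\ge\frac{c-\gamma_nd}{Cc}\ge0.\tag{5.4}$$

We have $P(s)\le P(s_1)$ for $s\le s_1$, and $P(s)\le P(s_2)$ for $s\ge s_2$. So $P$ has a maximizer $s_*$ in a fixed compact subset of $(0,\infty)$. On a fixed neighborhood of that set, $|P''|\le C$.

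In Lemma 5, take a bump of fixed shape, centered at $s_*/\alpha$, with half-width $\varepsilon/(\alpha\sqrt c)$. Here $\varepsilon$ is a small absolute constant. Then $\int v'^2\le C\alpha^2c\le C/c$. On the support of $v$ we have $P(s)\ge P(s_*)-C/c$ and $(d+2)/t^2\le C/c$. Hence (5.3) gives

$$V^*\ge d+1+\Delta_n(d/c)-C/c.$$

This proves the lower bound in (iii). With (5.4) and a sufficiently large $C_0$, it also proves (ii) for $d\ge2$. For $d<d_0$, including $d=1$, assertion (iii) holds after enlarging $C_0$, because $V^U$ is bounded by Theorem 1.

*Step 4: the case $d=1$.* Fix $c$ and let $r\to\infty$. Constants in this step may depend on $c$. The event $|y-t\omega|>t/2$ contributes exponentially small terms. On its complement we use (3.4). By Taylor expansion, the expectation of $1/\rho$ there is $t^{-1}+\frac12t^{-3}+O(t^{-4})$. This gives

$$m_1(t)=1+\frac1{2t^2}+o(r^{-2}),\qquad E_rF''(r)\ge\frac1{2r^2}-o(r^{-2}),$$

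and $E_r[G'(r)\cdot\hat a]\ge1-o(r^{-2})$. By (3.9),

$$L(r)\ge2+\frac{1+\beta^{-2}-o(1)}{2r^2}.$$

Since $\beta<1$, there are $\lambda>1$ and $r_1$ such that $L(r)\ge2+\lambda/r^2$ for $r\ge r_1$.

Take $v(r)=\sqrt r\,\chi(\log r)$, normalized and supported in $(r_1,\infty)$. These are the usual test functions for the sharpness of Hardy's inequality. Lemma 5 gives

$$V^*-2\ge\nu_n\int\{(\lambda-1)\chi^2-4\chi'^2\}.$$

The right side is positive when $\chi$ is a sufficiently wide bump. ∎

Below the transition, the gain at the apex costs nothing in worst-case error. Above it, the singular geometry forces an excess over the regular value, and the uniform prior incurs essentially only that excess. The other two methods considered by Amari, Park, and Ozeki (2001) exceed the regular value much earlier.

**Theorem 3.** There is an absolute constant $C_2$ such that, if $c\ge C_2\sqrt d$, the following hold for every $n$.

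(i) Under the Jeffreys prior, $E_{gen}(\mu)>(d+1)b_n$ for all sufficiently small nonzero $\mu\in M$.

(ii) For the maximum likelihood estimator, $E_{gen}(0)>(d+1)/(2n)$.

*Proof.* Part (ii) is a consequence of Theorem 1 of Amari, Park, and Ozeki (2001), which states that

$$E_{gen}(0)=\frac1{2n}\big\{\alpha^2+2\alpha\beta\sqrt{2/\pi}\,E_0\rho+\beta^2(d+1)\big\}.$$

Since $E_0\rho\ge\sqrt d$, it suffices that $c>\sqrt{\pi d/8}$.

For (i), the function $\Phi$ is smooth and even. By (3.1) with $k=d+1$, it suffices to show that $\Phi''(0)<1$. On each sheet, the Jeffreys prior is Lebesgue measure in the last $d+1$ coordinates. Completing the square gives

$$\log Z_1=\text{const}+\tfrac12\beta^2\rho^2+Q,\qquad Q=\log E_{z'}\cosh(\alpha xw),\qquad w=|\beta y+z'|,$$

where $z'$ is an independent standard Gaussian vector. By symmetry and Gaussian integration by parts,

$$\Phi''(0)=\beta^4+\alpha^2E_0[x\,\partial_xQ]+\frac{\beta^2}{d+1}E_0[y\cdot\nabla_yQ].$$

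Use $|\sinh v|\le|v|\cosh v$, $e^Q\ge1$ and $|y\cdot\nabla_yw|\le\rho$, and then integrate over $x$. With $\Gamma=(1+\alpha^2w^2)e^{\alpha^2w^2/2}$, this gives

$$E_0[x\,\partial_xQ]\le\alpha^2E[w^2\Gamma],\qquad E_0[y\cdot\nabla_yQ]\le\alpha^2E[w\rho\Gamma].$$

Both $\rho^2$ and $w^2/(1+\beta^2)$ are chi-square with $d+1$ degrees of freedom. Thus $E[w\rho]\le\sqrt2(d+1)$, and the $L^2$ norms of $w^2$ and $w\rho$ are at most $Cd$. Moreover,

$$E(\Gamma-1)^2\le(1-12\alpha^2)^{-(d+1)/2}-1\to0\qquad\text{as }\alpha^2d\to0,$$

uniformly in $d$. Therefore $1-\Phi''(0)\ge\alpha^2\{1+\beta^2-\sqrt2-o(1)\}$, which is positive when $\alpha^2d$ is small. ∎

## 6. CONCLUSIONS AND DISCUSSIONS

We have extended the evaluation of the Bayesian generalization error in the cone model from the apex to all true parameters, and from large samples to every sample size. The uniform prior is exactly minimax for $d\ge2$ and $c\le\max(c_0,\gamma_nd-C_0)$. No method attains the regular value for $c\ge\gamma_nd+C_0$. In the wide range $C_2\sqrt d\le c\le\gamma_nd-C_0$, the uniform prior is minimax while the Jeffreys prior and the maximum likelihood estimator are not.

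Some questions remain. We have not computed the absolute constants, and exact minimaxity is undecided within the window $|c-\gamma_nd|<C_0$. Above the transition, the minimax error is determined only up to $O(b_n/d)$. The training error has not been treated here. It would also be of interest to find the corresponding transition for multilayer perceptrons and Gaussian mixtures, whose cones lack rotational symmetry.
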